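# Tight Approximation Factors for Covering Problems with Multi-agent Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Goel, Karande, Tripathi and Wang (FOCS 2009) studied covering problems in which agents with monotone submodular costs, given by value oracles, jointly build a solution. They gave factors $O(n^{2/3})$ for shortest path and $n$ for perfect matching and spanning tree. For simple undirected $n$-vertex graphs and any number of agents, we give randomized polynomial-time algorithms with factor $O((n/\log n)^{2/3})$ for shortest path and $O(n\log\log n/\log n)$ for perfect matching and spanning tree. With polynomially many queries these factors are optimal up to constants, even for one agent. We also show that their factor $(2+o(1))\ln n$ for multi-agent vertex cover has the optimal leading constant.

## 1. INTRODUCTION

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. Each of $k$ agents has a *cost function* $f_i$, by which we mean a monotone submodular function with $f_i(\emptyset)=0$, accessed through a value oracle. We must choose a feasible set $S$ and a partition $S_1,\dots,S_k$ of it that minimize $\sum_i f_i(S_i)$. Goel, Karande, Tripathi and Wang [6] introduced this model for four problems.

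- **Vertex Cover:** $S\subseteq V$ meets every edge.
- **Shortest Path:** $S\subseteq E$ is a path between given vertices $s$ and $t$.
- **Perfect Matching:** $S\subseteq E$ is a perfect matching. The graph need not be bipartite.
- **Spanning Tree:** $S\subseteq E$ is a spanning tree.

An algorithm has *factor* $\rho$ if, on every instance, it returns a solution of cost at most $\rho\cdot\mathrm{OPT}$ with probability at least $2/3$. Running times count oracle calls and arithmetic operations. Throughout, $n$ is sufficiently large.

**Table I. Best factor with polynomially many queries**

| | Lower bound proved in [6] | Upper bound in [6] | This paper |
|---|---|---|---|
| Vertex Cover, many agents | $c\log n$, some $c<1$ | $(2+o(1))\ln n$ | lower bound $(2-\epsilon)\ln n$ |
| Shortest Path | $n^{2/3-\epsilon}$ | $O(n^{2/3})$ | $\Theta((n/\log n)^{2/3})$ |
| Perfect Matching | $n^{1-\epsilon}$ | $n$ | $\Theta(n\log\log n/\log n)$ |
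| Spanning Tree | $n^{1-\epsilon}$ | $n$ | $\Theta(n\log\log n/\log n)$ |

### 1.1. Motivation

The factor-$n$ algorithms for matchings and trees query only single edges. It is natural to ask how much polynomially many queries to larger sets can add. A second question is whether any such gain survives when there are many agents. Guessing which $b$ agents matter takes time $k^b$, which is not polynomial for the values of $b$ we need. We show that, for the three edge problems, many agents cost only a constant factor more than one.

### 1.2. Our Results

**Theorem 1.1.** *There is an absolute constant $c>0$ such that (a) and (b) hold for every integer $2\le b\le n^{1/40}$.*

*(a) Shortest Path has a randomized algorithm with factor $O((n/b)^{2/3})$ and running time $2^{O(b)}\mathrm{poly}(n,k)$. Factor $c(n/b)^{2/3}$ requires at least $2^b$ queries, even for $k=1$.*

*(b) Perfect Matching and Spanning Tree have randomized algorithms with factor $O(n/b)$ and running time $b^{O(b)}\mathrm{poly}(n,k)$. Factor $cn/b$ requires at least $b^b$ queries, even for $k=1$.*

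*(c) For every fixed $\epsilon\in(0,1)$, factor $(2-\epsilon)\ln n$ for Vertex Cover requires $\exp(n^{\Omega(\epsilon)})$ queries, even for $k=O(\log^4 n)$.*

Table I follows by taking $b=\Theta(\log n)$ in (a) and $b=\Theta(\log n/\log\log n)$ in (b). The constants in its last three lower bounds depend on the degree of the polynomial that bounds the queries.

The main contributions are the three algorithms and part (c). The lower bounds in (a) and (b) use the standard hard functions with tuned parameters.

### 1.3. Related Work

The closest work is [6]. Its multi-agent path algorithm is given as an outline, and we do not rely on it. Its summary table abbreviates the lower bounds to $\Omega(n^{2/3})$ and $\Omega(n)$; Theorem 1.1 shows that these cannot be read literally. Iyer, Jegelka and Bilmes [10] give curvature-dependent bounds, stating the lower bounds up to polylogarithmic factors. Their general upper bounds do not improve on [6]. Santiago and Shepherd [15] reduce many agents to one through convex relaxations, losing a factor $O(\min\{k,\log^2n\})$. Hassin, Monnot and Segev [8] study paths and trees with label costs. Elmachtoub, Natura and Neuwohner [4] recently proved a tight oracle bound for facility location with a common submodular cost. Like our Section 3, their proof uses a random set system with large cover number.

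Several of our ideas come from elsewhere.

- Svitkina and Fleischer [17] gain logarithmic factors by drawing a sample that overlaps the optimum unusually well. Lemma 2.4 is an adaptive, multi-scale form of this idea.
- Extracting cost-effective sets by submodular minimization appears in [9], [18].
- Shortcutting through high-degree regions is used in [6], and covering such regions by centers is standard for additive spanners [1].
- Our Linking Step resembles the spider moves of Klein and Ravi [12].
- Section 5 uses the recursive sparse-cut decomposition, as in [11].

## 2. PRELIMINARIES: LOWER BOUNDS AND SAMPLING

We write $f(A\mid Q)=f(A\cup Q)-f(Q)$.

### 2.1. Information Theoretic Lower Bounds

The following argument is standard [5], [6], [17].

**Observation 2.1.** *Let $g_1,\dots,g_k$ be fixed and $f_1,\dots,f_k$ random cost functions, with $\Pr[f_i(S)\ne g_i(S)]\le\zeta$ for every fixed $i$ and $S$. Suppose the optimum under $g$ is at least $a$, and the optimum under $f$ is always at most $\beta$. Then a factor below $a/\beta$ requires at least $2/(3\zeta)-k$ queries.*

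*Proof:* Fix the coins of a $q$-query algorithm and run it on $g$. With probability at least $1-(q+k)\zeta$, the functions $f$ and $g$ agree on all its queries and on its $k$ output sets. In that event the run on $f$ is identical and its output costs at least $a$. ∎

**Lemma 2.2.** *Suppose every feasible set has at least $a$ elements in $X$. Let $\beta\le a$ be a positive integer, and let $R$ be a random feasible set with $\Pr[J\subseteq R]\le p^\beta$ for every $J\subseteq X$ of size $\beta$. Then, for one agent, a factor below $a/\beta$ requires at least $\frac23(\beta/(\mathrm eap))^\beta-1$ queries.*

*Proof:* Let elements outside $X$ be free, and for $S\subseteq X$ put
$$g(S)=\min\{|S|,a\},\qquad f(S)=\min\{|S\setminus R|+\min\{|S\cap R|,\beta\},\,a\}.$$
Then $f\le g$ and $f(R)\le\beta$. Given $S$, fix $S'\subseteq S$ of size $g(S)$. If $|S'\cap R|\le\beta$, then $f(S)\ge f(S')=g(S)$. So Observation 2.1 applies with $\zeta=\binom a\beta p^\beta\le(\mathrm eap/\beta)^\beta$. ∎

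### 2.2. Buying Edges

All three algorithms use the following setup.

**Normalization.** Let $W$ be the optimum under the linear costs $\min_if_i(e)$. Then $W/n\le \mathrm{OPT}\le W$. If $W=0$ we are done. Otherwise we try $O(\log n)$ scalings, stop each run at the stated time bound, and keep the best output. We may therefore assume $1/2\le\mathrm{OPT}\le1$. Delete all edges with $\min_if_i(e)>1$.

For the analysis, fix an optimal solution $P=P_1\sqcup\dots\sqcup P_k$ and let $c_i=f_i(P_i)$, so that $\sum_i c_i\le1$. Agent $i$ is *heavy* if $c_i>1/b$. There are fewer than $b$ heavy agents.

**Purchases.** We maintain sets $Z_i$, initially empty, and write $Z=\bigcup_iZ_i$. To *buy* $Q$ from agent $i$ is to add $Q$ to $Z_i$ at cost $f_i(Q)$. The current *length* of an edge is
$$\mu(e)=\min_i f_i(e\mid Z_i).$$
Lengths never increase, are at most $1$, and vanish on $Z$. If $i$ is not heavy, then $\mu\le1/b$ on $P_i$.

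Each algorithm ends by computing a feasible set $S$ of minimum length and giving each edge to an agent attaining $\mu(e)$. Since $f_i(S_i)\le f_i(Z_i)+\sum_{e\in S_i}f_i(e\mid Z_i)$,
$$\text{cost of the output}\ \le\ \text{cost of all purchases}+\mu(S).\tag{1}$$

Given weights $\omega\ge0$ on a set $S$, a *dense part* of $S$ for $f$ is a maximizer $T\subseteq S$ of $\omega(T)-f(T)$. It can be found in polynomial time by submodular minimization [7]. Comparing $T$ with $\emptyset$ and with $T\cup R$ gives the following.

**Observation 2.3.** *A dense part satisfies $f(T)\le\omega(T)$, and $\omega(R\setminus T)\le f(R)$ for all $R\subseteq S$.*

### 2.3. Sampling

**Lemma 2.4.** *There is a randomized procedure that, given a cost function $f$ on $X$, a number $\theta\in(0,1]$ and an integer $q\ge1$, outputs at most $1/\theta+1$ sets in time $\mathrm{poly}(|X|,q,1/\theta)$ and has the following property. Fix $R\subseteq X$ with $f(R)\le1$, and numbers $r>0$ and $\sigma\ge\max\{1,|X|/(qr)\}$. With probability at least $(8\sigma)^{-f(R)/\theta}$, some output $Q$ satisfies*
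$$f(Q)\le2qf(R)\qquad\text{and}\qquad|\{e\in R:f(e\mid Q)>\theta\}|\le r .$$

*Proof:* Start with $Q=\emptyset$ and perform $\lfloor1/\theta\rfloor$ steps. In a step, choose $j\ge0$ with probability $2^{-j-1}$, and add to $Q$ the results of $q$ independent uniform draws from
$$X_j=\{e\in X:2^j\theta<f(e\mid Q)\le2^{j+1}\theta\}.$$
Add nothing if $X_j$ is empty or $2^j\theta\ge1$. Output every value taken by $Q$.

Call $Q$ *final* if it satisfies the second inequality of the lemma. If $Q$ is not final, fix $j$ with $|R\cap X_j|\ge2^{-j-1}r$. Note that $2^j\theta<f(R)\le 1$. Call the step *lucky* if it chooses this $j$ and draws an element of $R$. This has probability at least
$$2^{-j-1}\left(1-\exp(-2^{-j-1}/\sigma)\right)\ \ge\ \frac{4^{-j}}{8\sigma}\ \ge\ (8\sigma)^{-2^j}.$$

For $e\in R$ we have $f(R\mid Q\cup\{e\})=f(R\mid Q)-f(e\mid Q)$. By submodularity, a lucky step therefore lowers $f(R\mid Q)$ by more than $2^j\theta$. It raises $f(Q)$ by at most $2q\cdot2^j\theta$.

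Along any sequence of lucky steps, then, $\sum2^j\le f(R)/\theta$. Such a sequence reaches a final set within $\lfloor1/\theta\rfloor$ steps, and that set has $f(Q)\le2qf(R)$. By backward induction, from a state $Q$ reached by lucky steps, all further steps up to a final set are lucky with probability at least $(8\sigma)^{-f(R\mid Q)/\theta}$. ∎

An edge is *cheap* if $\mu(e)\le1/b$.

**Corollary 2.5.** *Let $1\le\Gamma\le n$. In time $(b\Gamma)^{O(b)}\mathrm{poly}(n,k)$ one can list edge sets, called offers, each with a purchase of cost at most $4n/\Gamma$ that makes all its edges cheap. With probability at least $0.9$, some $b$ or fewer offers cover all but at most $n/b$ edges of $P$.*

*Proof:* Put $X=E$, $\theta=1/b$, $q=\lceil n/\Gamma\rceil$, $r=n/b^2$ and $\sigma=b^2\Gamma$. Run Lemma 2.4 $\lceil10b(8\sigma)^b\rceil$ times for each agent $i$. Each output with $f_i(Q)\le2q$ yields the offer $\{e:f_i(e\mid Q)\le1/b\}$. For a heavy agent $i$, except with probability $\mathrm e^{-10b}$, some offer misses at most $r$ edges of $P_i$. The edges of the other agents are covered by one further offer, the set of initially cheap edges. ∎

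To *accept* an offer is to make its purchase.

## 3. VERTEX COVER

The algorithm of [6, Section 3.2] has factor $(2+o(1))\ln n$. It loses a factor $2$ in choosing the cover and a factor $\ln n$ in allocating it. We show that both losses can be forced in one instance.

**Theorem 3.1.** *For fixed $\epsilon\in(0,1)$, factor $(2-\epsilon)\ln n$ requires $\exp(n^{\Omega(\epsilon)})$ queries, even with $O(\log^4n)$ agents.*

*Proof:* Put
$$\delta=\epsilon/10,\quad d=\lceil\ln^2n\rceil,\quad k=d^2,\quad M=\lceil n^{\delta/4}\rceil,\quad m=kM^2+1,\quad N=\lfloor n/(2m)\rfloor .$$
Then $N\ge n^{1-\delta}$. The graph consists of $m$ disjoint copies of $K_{N,N}$ and some isolated vertices. Below, $U$ ranges over the $2m$ sides of these copies.

There exist $N$ lists, each of $d$ agents, such that no set of $z=\lfloor(1-\delta)d\ln N\rfloor$ agents meets them all. Indeed, a uniformly random list avoids a given $z$-set with probability at least $(1-z/(k-d))^d\ge N^{-1+\delta/2}$, and $2^k\exp(-N^{\delta/2})<1$. Attach these lists to the vertices of every side. Let $V_i$ be the set of vertices whose list contains $i$.

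We define the functions of agent $i$ on subsets of $V_i$. In both instances, each vertex outside $V_i$ adds $kM^2$ to that agent's cost.

**The fixed instance.** Let
$$g_i(S)=\min\Big\{M^2,\ \sum_U\min\{|S\cap U|,M\}\Big\}.$$
We claim that every solution costs at least $(1-\delta)dM^2\ln N$. This is clear if some agent $i$ takes a vertex outside $V_i$. Otherwise, an agent paying less than $M^2$ touches fewer than $M^2$ sides, so some copy is touched by no such agent. One side of this copy lies wholly in the cover. Hence more than $z$ agents pay $M^2$ each.

**The random instance.** Independently, each nonisolated vertex picks a uniform owner from its list, and each copy picks a uniform side. Fix an agent $i$, and let $R=R_i$ be the set of vertices in picked sides that are owned by $i$. Put $\gamma=(1+\delta)/d$ and $\beta=(1+\delta)\gamma M^2/2$, and define
$$h_U(S)=\min\{M,\ |(S\cap U)\setminus R|+\min\{|S\cap U\cap R|,\gamma M\}\},\qquad H=\sum_Uh_U,$$
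$$f_i(S)=\min\{M^2,\ H(S),\ H(S\mid R)+\beta\}.$$
The functions $H(S)$ and $H(S\mid R)+\beta$ are monotone submodular. Their difference $H(R)-H(R\mid S)-\beta$ is nondecreasing in $S$. The minimum of two submodular functions with monotone difference is submodular [13], so $f_i$ is a cost function.

The sets $R_i$ partition a vertex cover, and $f_i(R_i)\le\beta$. The ratio of the two optima is thus at least
$$\frac{(1-\delta)dM^2\ln N}{k\beta}\ \ge\ \frac{2(1-\delta)^2}{(1+\delta)^2}\ln n\ >\ (2-\epsilon)\ln n .$$

**Indistinguishability.** Any subset of $V_i$ contains a set $S$ of the same $g_i$-value with $|S|\le M^2$ and $s_U:=|S\cap U|\le M$ for all $U$. Since $f_i$ is monotone and $f_i\le g_i$, it suffices to show that $f_i(S)=|S|$ with high probability for such a fixed $S$.

Let $x_U=|S\cap U\cap R|$, which is dominated by $\mathrm{Bin}(s_U,1/d)$. By the Chernoff bound, except with probability $2m\exp(-\delta^2M/(6d))$,
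$$x_U\le\gamma\max\{s_U,M/2\}\quad\text{for all }U.\tag{2}$$
Under (2) we have $h_U(S)=s_U$, and so $H(S)=|S|$.

Define $Y_U=0$ if $U$ is not picked. For a picked side, let $Y_U=\min\{x_U,\gamma M\}$ if $s_U\le M/2$, and $Y_U=\gamma s_U$ otherwise. If $U$ is not picked, then $h_U(S\mid R)=s_U$. If it is picked, then
$$h_U(S\mid R)\ge\min\{s_U-x_U,\ (1-\gamma)M\}.$$
In every case, (2) gives $h_U(S\mid R)\ge s_U-Y_U$.

Different copies contribute independently to $\sum_UY_U$, and each contributes at most $\gamma M$. Also $\mathbb E\,Y_U\le\gamma s_U/2$, so the sum has mean at most $\gamma M^2/2$. By the Chernoff bound it exceeds $\beta$ with probability at most $\exp(-\delta^2M/6)$.

Outside the two bad events, $H(S\mid R)+\beta\ge|S|$, and hence $f_i(S)=|S|$. Observation 2.1 completes the proof. ∎

## 4. SHORTEST PATH

**Theorem 4.1.** *For $2\le b\le n^{1/40}$, factor $\frac1{300}(n/b)^{2/3}$ requires at least $2^b$ queries, even for one agent.*

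*Proof:* Let $w=\lceil(n/b)^{1/3}\rceil$ and $a=\lfloor bw^2/100\rfloor$. Take vertices $s=v_0,\dots,v_a=t$ and $a$ copies of $K_{w,w}$. Join $v_{j-1}$ to all of one side of copy $j$, and $v_j$ to all of the other side. This uses $a(2w+1)+1\le n$ vertices; pad with pendant vertices.

Let $X$ consist of the edges of the copies. Let $R$ be the path that crosses each copy by one independent uniform edge. Apply Lemma 2.2 with $\beta=b$ and $p=w^{-2}$, noting that $\beta/(\mathrm eap)>36$ and $a/b\ge w^2/200$. ∎

**Theorem 4.2.** *For $2\le b\le n^{1/40}$ and any $k$, there is a randomized algorithm with factor $O((n/b)^{2/3})$ and running time $2^{O(b)}\mathrm{poly}(n,k)$.*

Round $b$ down to a power of two, and add isolated vertices so that $n=bw^3$ for an integer $w$. Put
$$\alpha=w^2,\qquad L=\alpha b,\qquad h_\tau=L/\tau^2 ,$$
where the *scale* $\tau$ is a power of two. We will often use
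$$n=wL,\qquad nw=\alpha L,\qquad h_\tau\cdot\tau/b=\alpha/\tau,\qquad w\ge b^{13}.$$
Distances are taken with respect to the current lengths $\mu$. By (1), it suffices to spend $O(\alpha)$ and reach $\mathrm{dist}(s,t)=O(\alpha)$.

The algorithm has two stages. The first lists edge sets called *labels*. Buying a suitable inexpensive selection of them would create a short path, but there are too many selections to try. The second stage obtains a short path by examining pairs of agents.

### 4.1. Finding Labels

Let $H_b=E$. For $\tau=b,b/2,\dots,2$, perform the following round. It starts from a set $H_\tau$ on which $\mu\le\tau/b$. Write $\theta=\tau/(2b)$.

**Degree Step:** Let $X_\tau$ be the set of edges of $H_\tau$ whose ends both have degree at most $w\tau^2$ in $H_\tau$. Thus $|X_\tau|\le\alpha L\tau^2$.

**Sampling Step:** For each agent $i$ and each $j\in\{1,\dots,b\}$, run Lemma 2.4 on $X_\tau$ with threshold $\theta$ and $q=\lceil j\alpha/(b\tau^{23})\rceil$. Repeat this $\lceil2^{Cb/\sqrt\tau}\rceil$ times, where $C$ is a large constant.

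**Labeling Step:** Process each output $Q$, of an agent $i$, in turn. Let
$$S=\{e\in X_\tau:f_i(e\mid Q)\le\theta<\mu(e)\}.$$
If $f_i(Q)\le|S|/(L\tau^3)$, buy $Q$ from $i$ and let $T=\emptyset$. Otherwise let $T$ be a dense part of $S$ for $f_i$, with all weights $1/h_\tau$. Record $T$ as a *label* of agent $i$ at scale $\tau$.

At the end of the round, set $H_{\tau/2}=\{e\in H_\tau:\mu(e)\le\theta\}$ and $Y_\tau=X_\tau\setminus H_{\tau/2}$.

After the last round, define $X_1$ from $H_1$ as in the Degree Step. From each agent in turn, buy a dense part of the current $X_1\setminus Z$, with all weights $1/L$.

**Analysis:** Within a round, the sets $S$ that trigger purchases are disjoint, so round $\tau$ costs at most $\alpha/\tau$. The final purchases cost at most $|X_1|/L\le\alpha$. By Observation 2.3, they leave at most $\sum_ic_iL\le L$ edges of $P\cap X_1$ outside $Z$.

**Lemma 4.3.** *With probability at least $0.99$, every heavy agent $i$ has, at every scale $2\le\tau\le b$, a label $T_{i,\tau}$ with*
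$$f_i(T_{i,\tau})\le8c_i^2\alpha/\tau^{18}\qquad\text{and}\qquad|(P_i\cap Y_\tau)\setminus T_{i,\tau}|\le2c_ih_\tau .$$

*Proof:* Take $j=\lceil bc_i\rceil$. Since $\alpha\ge b^{24}$, we have $c_i\alpha/\tau^{23}\le q\le4c_i\alpha/\tau^{23}$. Apply Lemma 2.4 with $R=P_i\cap X_\tau$, $r=c_ih_\tau$ and $\sigma=\tau^{27}/c_i^2$. Because $c_i\log(1/c_i)$ is bounded, one run succeeds with probability at least
$$(8\sigma)^{-2bc_i/\tau}\ge2^{-O(b/\sqrt\tau)}.$$
For large $C$, all runs fail with probability at most $1/(100b^2)$. This allows a union bound over $i$ and $\tau$.

Let $Q$ be a successful output, with associated sets $S$ and $T$. All but at most $r$ edges of $P_i\cap Y_\tau$ satisfy $f_i(e\mid Q)\le\theta$. Those edges have length above $\theta$ throughout the round, so they lie in $S$. If $Q$ was bought there are no such edges, and $T=\emptyset$ works. Otherwise Observation 2.3 gives $|(P_i\cap S)\setminus T|\le c_ih_\tau$ and
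$$f_i(T)\le|S|/h_\tau\le\tau^5f_i(Q)\le2qc_i\tau^5\le8c_i^2\alpha/\tau^{18}.\qquad∎$$

Assume this event from now on. For heavy $i$, let $T_i^\tau=\bigcup_{\tau'\ge\tau}T_{i,\tau'}$. Then
$$f_i(T_i^\tau)\le\kappa_i:=16c_i^2\alpha/\tau^{18}.\tag{3}$$

The second stage maintains a growing set $\Pi$ of *portals*, initially $\{s,t\}$. We analyze it through an object that the algorithm never sees. A *$\tau$-plan* is an $s$–$t$ walk whose steps are marked *paid* or *deferred*. Each deferred step is assigned to a heavy agent $i$, uses an edge of $T_i^\tau$, and is of one of two types:

- An *original* step uses an edge of $P_i$. Distinct original steps use distinct edges.
- A *portal* step has an end in $\Pi$.

The *length* of a plan is the total length of its paid steps.

We repeatedly *shortcut* a walk with respect to disjoint vertex sets, called clusters. Follow the walk, and on reaching a cluster, jump by a paid shortest path to the walk's last visit to that cluster. The length grows by at most the sum of the cluster diameters, measured in $G$. Among the surviving old steps, at most one starts and at most one ends in each cluster.

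**Lemma 4.4.** *After the first stage there is a $2$-plan of length at most $15\alpha$.*

*Proof:* Start from $P$ with no step paid, and treat each $\tau\in\{1,2,4,\dots,b\}$ in turn.

Among the vertices of $H_\tau$-degree above $w\tau^2$, choose a maximal set of centers with disjoint $H_\tau$-neighborhoods. As $G$ is simple, there are at most $n/(w\tau^2)=h_\tau$ centers. Every such vertex is within two $H_\tau$-edges of a center. These vertices therefore split into at most $h_\tau$ clusters of diameter at most $4\tau/b$. Shortcut them. At most $2h_\tau$ surviving steps of $P$ lie in $H_\tau\setminus X_\tau$; mark these paid. The length has grown by at most $6\alpha/\tau$.

Next, mark paid the surviving steps of $P$ in $X_1$, which adds at most $L/b=\alpha$. For each $\tau\ge2$, mark paid the surviving steps in the sets $(P_i\cap Y_\tau)\setminus T_{i,\tau}$, which adds at most $2\alpha/\tau$. The total is at most $15\alpha$.

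Let $e\in P_i$ be an unpaid survivor, and let $\tau$ be least with $e\in H_\tau$. Then $e\in X_\tau$, so $\tau\ge2$ and $e\in Y_\tau$. Edges of $Y_\tau$ initially had length above $1/b$, so $i$ is heavy. Hence $e\in T_{i,\tau}$, and we mark it as an original deferred step. ∎

### 4.2. Linking Portals

For $\tau=2,4,\dots,b$, perform the following round. A *bundle* of agent $i$ is a union of one label of $i$ from each scale $\tau'\ge\tau$. It is bought from $i$, and we write $\mathrm{cost}(T)=f_i(T)$. In particular, $T_i^\tau$ is a bundle. The number of bundles per agent is at most
$$\prod_{\tau'}O\big(b^2\,2^{Cb/\sqrt{\tau'}}\big)=2^{O(b)}.$$
The parameters of the round are
$$p=\frac{\tau^3}{w},\qquad \ell=\frac{\tau^2}{b},\qquad \varepsilon=\frac1{b\tau^4},\qquad K=\tau^6,\qquad \pi=\frac1{b\tau^{16}},\qquad N=2L\tau^3 .$$

**Portal Step:** For each bundle $T$ in turn, buy from its agent a dense part of the current $T\setminus Z$, with weights
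$$\omega(uv)=\frac{(1-p)^{\deg_{Z\cup T}(u)}+(1-p)^{\deg_{Z\cup T}(v)}}{h_\tau}.$$
After this pass, add each vertex to $\Pi$ independently with probability $p$.

**Linking Step:** A portal is *crowded* if at least $K$ portals lie within distance $\ell$ of it. For bundles $T,T'$, possibly equal, let $U(T,T')$ be the set of uncrowded portals $A$ that have a *witness*. A witness is a portal $B$ such that buying $T$ and $T'$ would bring the distance from $A$ to $B$ down to at most
$$\min\{\ell,\ \mathrm{dist}(A,B)-\varepsilon\}.$$

A *trial* for $T$ starts with $U=\emptyset$ and scans the bundles $T'$ of all agents. Whenever $\mathrm{cost}(T')\le\pi|U(T,T')\setminus U|$, it selects $T'$ and adds $U(T,T')$ to $U$. The trial *succeeds* if $\mathrm{cost}(T)<\pi|U|$ at the end. In that case, buy $T$ and all selected bundles. Repeat until no bundle has a successful trial.

**Analysis:** After the Portal Step, $\mathbb E|\Pi|\le2+\frac87L\tau^3$. By the Chernoff bound, with probability $1-o(1)$ we have $|\Pi|\le N$ in every round.

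**Lemma 4.5.** *If $|\Pi|\le N$, round $\tau$ costs at most $9\alpha/\tau$. At its end, the set $U^*=\bigcup_{i,j\ \mathrm{heavy}}U(T_i^\tau,T_j^\tau)$ has size at most $32h_\tau$.*

*Proof:* When the $j$-th edge at a vertex $u$ is bought in the Portal Step, $\deg_{Z\cup T}(u)\ge j$. By Observation 2.3, that step costs at most
$$\frac n{h_\tau}\sum_{j\ge1}(1-p)^j\le\frac n{ph_\tau}=\frac\alpha\tau .$$

A successful trial costs at most $2\pi|U|$. Consider the successful trials in which a given portal $A$ belongs to $U$, and fix one witness in each. Just before the last of them, $A$ is uncrowded and all earlier witnesses are within distance $\ell$. So there are at most $K$ distinct witnesses. Each serves at most $\ell/\varepsilon+1$ times. Thus $A$ occurs in at most $2\tau^{12}$ successful trials, and the Linking Step costs at most $4\pi\tau^{12}N=8\alpha/\tau$.

Number the heavy agents so that $c_1\ge c_2\ge\cdots$. Then $jc_j\le1$. By (3), the final, failed trial for $T_i^\tau$ ends with
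$$|U|\le\kappa_i/\pi\qquad\text{and}\qquad|U(T_i^\tau,T_j^\tau)\setminus U|\le\kappa_j/\pi\quad\text{for all }j.$$
Since $U(\cdot,\cdot)$ is symmetric,
$$|U^*|\le\frac1\pi\sum_i\Big(\kappa_i+\sum_{j\ge i}\kappa_j\Big)\le\frac2\pi\sum_jj\kappa_j\le\frac{32\alpha}{\pi\tau^{18}}=32h_\tau .\qquad∎$$

The proof also shows that a round has at most $2\tau^{12}n$ successful trials. Hence the running time is $2^{O(b)}\mathrm{poly}(n,k)$.

**Lemma 4.6.** *Fix the history before round $\tau$ and a $\tau$-plan of length $\Lambda$. There is a random variable $\xi_\tau\ge0$ with $\mathbb E\,\xi_\tau\le h_\tau$, and after the round there is a $2\tau$-plan whose length, if $|\Pi|\le N$, is at most*
$$(1+3/\tau)\Lambda+109\,\alpha/\tau+4\xi_\tau\,\tau/b .$$
*A $2b$-plan has no deferred steps.*

*Proof:* We modify the plan in five steps.

*1. Detours.* In this step, $Z$ denotes the bought set at the moment the new portals are drawn. Mark paid all steps along edges of $Z$; this is free. Call a remaining original step $u\to v$ of agent $i$ *stranded* if no edge of $Z\cup T_i^\tau$ joins $u$ to a portal. Let $\xi_\tau$ be the number of stranded steps.

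Such a step is stranded with probability at most $(1-p)^{\deg_{Z\cup T_i^\tau}(u)}$. Since $Z$ only grows, this is at most $h_\tau\,\omega(uv)$, for the weights used when $T_i^\tau$ was processed. By Observation 2.3, the unbought edges of $P_i\cap T_i^\tau$ have total weight at most $c_i$. Hence $\mathbb E\,\xi_\tau\le h_\tau$.

Immediately before each unstranded original step $u\to v$ of agent $i$, insert a detour $u\to A\to u$ to a portal $A$ along an edge of $Z\cup T_i^\tau$. The two new steps are paid if that edge is in $Z$. Otherwise they are deferred portal steps of agent $i$. The length is still at most $\Lambda$.

*2. Segments.* Cut the walk into *segments* at every visit to a portal. A portal step is first or last in its segment. An unstranded original step is either first, or second and preceded by its own detour step. So each segment has at most three unstranded deferred steps, and they belong to at most two agents.

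*3. Crowded portals.* From now on, use the lengths at the end of the round. Choose a maximal set of crowded portals whose radius-$\ell$ balls in $\Pi$ are disjoint. This splits the crowded portals into at most $N/K\le h_\tau$ clusters of diameter at most $4\ell$. Make every other portal a singleton cluster, and shortcut. This adds at most $4\ell N/K=8\alpha/\tau$ and removes only whole segments. The surviving segments start in distinct clusters, so there are at most $N$ of them.

*4. Replacing segments.* Consider a surviving segment from $A$ to $B$ that contains a deferred step, and let $\lambda$ be its paid length. Call it *regular* if it has no stranded step, $\lambda\le\ell$, and $A$ is neither crowded nor in $U^*$.

For a regular segment, step 2 gives heavy agents $i,j$ such that buying $T_i^\tau$ and $T_j^\tau$ would bring the distance from $A$ to $B$ to at most $\lambda$. Since $A\notin U^*$, the portal $B$ is not a witness, and so $\mathrm{dist}(A,B)\le\lambda+\varepsilon$. Replace each regular segment by a paid shortest path. This adds at most $\varepsilon N=2\alpha/\tau$.

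*5. Paying for scale $\tau$.* At most $\xi_\tau+\Lambda/\ell+33h_\tau$ segments still contain deferred steps. By step 2, at most $4\xi_\tau+3\Lambda/\ell+99h_\tau$ deferred steps remain. Mark paid those of length at most $\tau/b$. This adds at most
$$4\xi_\tau\,\tau/b+3\Lambda/\tau+99\alpha/\tau .$$
Every label of scale $\tau$ lies in $H_\tau$, where $\mu\le\tau/b$. So each step of agent $i$ that is still deferred lies in $T_i^{2\tau}$, which is empty if $\tau=b$. ∎

*Proof of Theorem 4.2:* The purchases of both stages total $O(\alpha)$. We have $\mathbb E\sum_\tau\xi_\tau\tau/b\le\sum_{\tau\ge2}\alpha/\tau\le\alpha$, so this sum is at most $10\alpha$ with probability at least $0.9$. Also $\prod_{\tau\ge2}(1+3/\tau)\le\mathrm e^3$. Lemmas 4.4 and 4.6 therefore give a fully paid $s$–$t$ walk of length $O(\alpha)$. The total failure probability is at most $0.11+o(1)$, and (1) finishes the proof. ∎

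## 5. PERFECT MATCHING

**Theorem 5.1.** *For even $n$ and $2\le b\le n^{1/40}$, factor $n/(100b)$ requires at least $b^b$ queries, even for one agent and a bipartite graph.*

*Proof:* Let $a=n/2$ and $\beta=30b$, and let $R$ be a uniform perfect matching of $K_{a,a}$. A fixed set of $\beta$ edges lies in $R$ with probability at most $(a-\beta)!/a!\le(\mathrm e/a)^\beta$. Apply Lemma 2.2 with $X=E$ and $p=\mathrm e/a$, noting that $\beta/(\mathrm eap)\ge2b$. ∎

**Theorem 5.2.** *For $2\le b\le n^{1/40}$, any $k$ and any simple graph with a perfect matching, there is a randomized algorithm with factor $O(n/b)$ and running time $b^{O(b)}\mathrm{poly}(n,k)$.*

Write $\delta(U)$ for the set of edges leaving $U$. We use three classical facts.

- The perfect matching polytope $\mathcal M$ is described by $z\ge0$, by $z(\delta(v))=1$ for $v\in V$, and by $z(\delta(U))\ge1$ for all $U\subseteq V$ of odd size [3].
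- This system can be separated in polynomial time [14].
- For every linear objective, the dual has an optimal solution whose odd sets with nonzero value form a laminar family [2], [16]. Dropping all other odd-set constraints therefore leaves the optimal value unchanged.

*Proof:* Put
$$\varepsilon=\frac1{3b},\quad\phi=\frac{\varepsilon}{\log_2(2n)},\quad B=\frac1{\varepsilon\phi},\quad\eta=\frac1{5B^2},\quad m=\Big\lceil\frac{2b^2\ln n}{\eta^2}\Big\rceil=O(b^{10}\log^5n).$$

**Listing Step:** Apply Corollary 2.5 with $\Gamma=bm\le n$, obtaining offers $S_j$. Since $(\log n)^b\le\max\{b^{2b},n\}$, this takes time $b^{O(b)}\mathrm{poly}(n,k)$.

**LP Step:** By the ellipsoid method [7], find $x\in\mathcal M$, numbers $y_j\ge0$, and vectors $x^j\ge0$ supported on $S_j$, such that
$$x^j(\delta(v))\le y_j\ \ \forall j,v,\qquad\sum_jy_j=b,\qquad x':=\sum_jx^j\le x,\qquad x(E)-x'(E)\le n/b .$$
If the Listing Step succeeds, the incidence vector of $P$ shows that this system is feasible.

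**Rounding Step:** Draw $j_1,\dots,j_m$ independently, choosing $j$ with probability $y_j/b$. Accept these offers, at total cost at most $4n/b$.

**Analysis:** Let $\tilde x=\frac bm\sum_{r=1}^m x^{j_r}/y_{j_r}$. Then $\mathbb E\,\tilde x=x'$, and every edge with $\tilde x_e>0$ is now cheap. Let $E_0=\{e:\tilde x_e=0\}$. We show that, with high probability, some perfect matching has at most $3n/b$ edges in $E_0$. That matching has length at most $4n/b$, and the theorem follows from (1).

*Clusters.* Order the vertices, split each $v$ into $v^+$ and $v^-$, and regard an edge $uv$ with $u<v$ as joining $u^+$ to $v^-$. In this bipartite graph keep only the edges with $x'_e\le\eta$, weighted by $x'$. Start with one cluster containing all $2n$ copies, and split clusters along violating cuts until every cluster $C$ satisfies
$$x'(A,C\setminus A)\ge\phi\min\{|A|,|C\setminus A|\}\qquad\text{for all }A\subseteq C.\tag{4}$$
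Charge each cut to its smaller side. A copy is charged at most $\log_2(2n)$ times, so the total weight cut is at most $2\varepsilon n$. Let $F$ be the set of kept edges inside clusters, and let $\delta_F(v)$ be the edges of $F$ at a copy $v$.

The set $F$ does not depend on the draws. Each $\tilde x_e$ and each $\tilde x(\delta_F(v))$ is an average of $m$ independent variables in $[0,b]$. By Hoeffding's inequality, with probability $1-O(n^{-2})$,
$$|\tilde x_e-x'_e|\le\eta\quad\forall e\in E,\qquad|\tilde x(\delta_F(v))-x'(\delta_F(v))|\le\eta\quad\text{for all copies }v.\tag{5}$$

Assume (5). Let $\mathcal L$ be the laminar family of an optimal dual solution for $\min\{z(E_0):z\in\mathcal M\}$. It suffices to construct $z\ge0$ with $z(E_0)\le3n/b$ that satisfies the degree equations and the constraints of $\mathcal L$. Identify each $U\in\mathcal L$ with the set of all copies of its vertices; the family remains laminar.

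*Protected edges.* For a cluster $C$ and $U\in\mathcal L$, call $C\cap U$ or $C\setminus U$ a *small side* if it has at most $B$ elements. An edge of $F$ is *protected* if both its ends lie in a common small side.

Each $v\in C$ meets at most $2B$ protected edges. This is clear if $|C|\le2B$, so suppose $|C|>2B$. The small sides $C\cap U$ containing $v$ form a chain, by laminarity. The small sides $C\setminus U$ also form a chain, because the corresponding sets $U$ each contain more than half of $C$ and so pairwise intersect. Thus the small sides containing $v$ cover at most $2B$ copies.

*Repairing degrees.* On $F$, let $\hat x$ be zero on protected edges and equal to $\tilde x$ elsewhere. Put
$$r_v=(1-2\varepsilon)\big(x'(\delta_F(v))-\hat x(\delta_F(v))\big).$$
By (5), $\tilde x\le2\eta$ on $F$, and so $|r_v|\le\eta+4B\eta\le5B\eta=\varepsilon\phi$.

Give each plus copy $v$ the supply $r_v$, and each minus copy $v$ the supply $-r_v$. Every edge joins a plus copy to a minus copy, so the supplies sum to zero in each cluster. The net supply of any $A\subseteq C$ is therefore at most $\varepsilon\phi\min\{|A|,|C\setminus A|\}$ in absolute value. By (4) and the max-flow min-cut theorem, the supplies can be routed in $F$ with undirected capacities $\varepsilon x'$.

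Let $\Delta_e$ be the net flow on $e$ from its plus end to its minus end. Then $|\Delta_e|\le\varepsilon x'_e$ and $\Delta(\delta_F(v))=r_v$. On $F$ define
$$z'=(1-2\varepsilon)\hat x+2\varepsilon x'+\Delta .$$
This vector has three properties:

1. $z'(\delta_F(v))=x'(\delta_F(v))$ for every copy $v$.
2. $z'\ge\varepsilon x'$.
3. $z'_e\le3\varepsilon x'_e\le x'_e$ whenever $e$ is protected or in $E_0$.

Set $z=x-x'+z'$ on $F$, and $z=x$ elsewhere. Then $z\ge0$, and property 1 gives the degree equations.

*Odd sets.* Let $U\in\mathcal L$. If $U$ splits some cluster into two parts that are both larger than $B$, then (4) and property 2 give $z(\delta(U))\ge\varepsilon\phi B=1$.

Otherwise $U$ has a small side $A$, possibly empty, in every cluster $C$. The edges $F[A]$ inside $A$ are protected. By properties 1 and 3,
$$z'(A,C\setminus A)=\sum_{v\in A}z'(\delta_F(v))-2z'(F[A])\ \ge\ x'(A,C\setminus A).$$
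Summing over the clusters gives $z(\delta(U))\ge x(\delta(U))\ge1$.

*Cost.* By (5), every edge of $E_0$ has $x'_e\le\eta$. So it either lies in $F$ or was cut in the decomposition. Using property 3,
$$z(E_0)\le\big(x(E)-x'(E)\big)+2\varepsilon n+3\varepsilon\cdot\frac n2\le\frac{3n}b .\qquad∎$$

## 6. SPANNING TREE

**Theorem 6.1.** *For $2\le b\le n^{1/40}$, factor $n/(100b)$ requires at least $b^b$ queries, even for one agent. For any $k$, there is a randomized algorithm with factor $O(n/b)$ and running time $b^{O(b)}\mathrm{poly}(n,k)$.*

*Proof:* For the lower bound, let $R$ be the Hamiltonian path of $K_n$ given by a uniform ordering of the vertices, and let $\beta=30b$. A set of $\beta$ edges can lie in $R$ only if it forms vertex-disjoint paths. Ordering and orienting these paths shows that it lies in $R$ with probability at most $2^\beta(n-\beta)!/n!\le(2\mathrm e/n)^\beta$. Apply Lemma 2.2 with $X=E$, $a=n-1$ and $p=2\mathrm e/n$, noting that $\beta/(\mathrm eap)\ge2b$.

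**Algorithm:** Apply Corollary 2.5 with $\Gamma=b^3$. Let $D$ be the current set of cheap edges, and let $\mathrm{rk}$ be the rank function of the graphic matroid. While some offer $S$ has $\mathrm{rk}(S\mid D)\ge n/b^2$, accept it.

**Analysis:** At most $b^2$ offers are accepted, at total cost at most $4n/b$. With probability at least $0.9$, the tree $P$ is covered by at most $b$ offers and $n/b$ further edges. In that event, submodularity of $\mathrm{rk}$ gives, at termination,
$$n-1-\mathrm{rk}(D)=\mathrm{rk}(P\mid D)\le b\cdot\frac n{b^2}+\frac nb=\frac{2n}b .$$
So a maximal forest of $D$ extends to a spanning tree by at most $2n/b$ edges, each of length at most $1$. This tree has length at most $3n/b$, and (1) applies. ∎

Theorems 3.1, 4.1, 4.2, 5.1, 5.2 and 6.1 together prove Theorem 1.1.

## 7. DISCUSSION

For single-agent vertex cover, [6] already showed that the optimal factor is $2$. The other seven cases considered there are now determined up to constants, and multi-agent vertex cover up to a factor $1+o(1)$.

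Three questions remain. Our algorithms are randomized, and we do not know whether deterministic ones achieve the same factors. The path algorithm traverses edges in both directions, so it does not apply to directed graphs. Finally, we have not optimized the range $b\le n^{1/40}$, and the trade-off for larger $b$ is left open.
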